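# Certifying upper bounds in risk-averse multi-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study upper bounds on the optimal value of a $T$-stage stochastic program with a nested mean-CVaR objective on a finite scenario tree. Kozmík and Morton obtained an asymptotically valid bound from an approximate classification of the tail scenarios. We use the same classification, with known bounds on the costs and on the spread of the recourse values, to form a confidence bound that is valid at every sample size. Its sampling error falls below $\varepsilon$ after a number of forward paths polynomial in $T$, $1/\varepsilon$ and these bounds. With the best sampling rule, which may be hard to find, its limit is nearly optimal on every instance: for bounded spread, no valid procedure that observes the policy's costs in $N$ scenarios improves on it by more than $O(\sqrt{T\log N})$. For additive costs that are identical across stages, even polynomial-time algorithms that read the whole model cannot always gain a constant per stage, unless NP = RP. We give closed-form sampling rules for margin functions and approximate rankings.

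**Keywords** Multi-stage stochastic programming · Stochastic dual dynamic programming · Confidence bounds · Risk-averse optimization

**Mathematics Subject Classification** 90C15 · 65C05 · 68Q17

## 1 Introduction

We ask how small an upper bound can be certified, with moderate effort, for a multi-stage stochastic program under nested conditional value at risk (CVaR). Stochastic dual dynamic programming (SDDP) [12, 15] supplies a policy and a lower bound. A stopping rule also needs an upper bound, and under a nested risk measure the ordinary average of simulated costs does not provide one.

Earlier work follows three routes. First, inner approximation [13] and dual SDDP [1] give deterministic bounds, with effort that can grow quickly in the dimension of the state.

Second, the minimization formula for CVaR can be applied recursively along a sample path. Kozmík and Morton [8] improve this estimator using functions that identify the tail scenarios, exactly or up to a margin, and prove that it converges to an upper bound. Kozmík [7] tunes the sampling distribution, and Guigues et al. [4] treat a large class of risk measures in a control formulation. These results concern the mean or limit of the estimator. They give no sample size polynomial in the horizon, and the bias can grow exponentially.

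Third, Liu and Shapiro [10] and Dias Garcia et al. [2] average path costs under estimated risk-adjusted probabilities. The variance is then moderate, but the mean need not be an upper bound when the estimated ordering of scenarios is wrong.

Our purpose is to strengthen Propositions 2 and 3 of [8] and to determine how far they can be strengthened. We allow a broad class of information on the recourse values at a node's descendants, including both assumptions of [8], and we assume known bounds on the costs and on the spread of these values. We obtain the following.

- A confidence bound based on single forward paths is valid at every sample size, and polynomially many paths control its sampling error (Proposition 1).
- For margin functions we find the least correction term that makes this bound valid, and the exact condition under which it is zero (Proposition 2). For a ranking that is reliable at separations of a fraction $\eta\le\alpha/2$ of the scenarios, no correction is needed. The estimator's mean then lies between the optimal value at tail probability $\alpha$ and the policy's risk at $\alpha-\eta$ (Proposition 3). These formulas assume equally likely scenarios and an integer number in the tail.
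- The best limit $\bar z$ of our estimators is given by a recursion. On *each* instance, no valid procedure that observes costs in $N$ scenarios gets below $\bar z$ by more than a multiple of the spread times $\sqrt{T\log N}$, except with small probability (Proposition 4).
- For identical additive stages, the same barrier holds, up to an arbitrarily small amount per stage, for polynomial-time algorithms that read the linear programs, unless NP = RP (Proposition 5).

We do not claim an efficient method for finding the best sampling rule in general. Validity does not depend on finding it.

Sampling under a changed measure without likelihood ratios is the idea of [2, 10]. Bounding a risk-averse program by a stochastically dominating distribution appears in Maggioni and Pflug [11]. Our one-stage duality parallels the Bondareva–Shapley theorem on cores [16], and list decoding was used to recover NP witnesses by Kumar and Sivakumar [9]. Multilevel methods for nested expectations, such as [14], address the complementary question of dependence on accuracy.

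Section 2 states the model and Sect. 3 recalls the estimators of [8]. Section 4 develops the new bound and Sect. 5 proves its optimality. Section 6 compares the estimators on an example, and Sect. 7 concludes.

## 2 Multi-stage risk-averse model

The data $\xi_t=(\mathbf c_t,\mathbf A_t,\mathbf B_t,\mathbf b_t)$, $t=2,\dots,T$, are stage-wise independent with $D$ equally likely realizations, and $\xi_1$ is deterministic. We identify a one-stage loss with a vector $v\in\mathbb R^D$, with ordered components $v_{(1)}\ge\dots\ge v_{(D)}$. For $\lambda\in[0,1]$ and $\alpha\in(0,1)$, the risk measure is

$$\rho(v)=\rho_{\lambda,\alpha}(v)=(1-\lambda)\mathbf E[v]+\lambda\,\mathrm{CVaR}_\alpha[v]=\max\Big\{g^\top v:\ 1-\lambda\le Dg_i\le 1-\lambda+\tfrac{\lambda}{\alpha}\ \ \forall i\Big\}. \tag{1}$$

Here and below $g$ ranges over probability mass functions (pmfs) on $\{1,\dots,D\}$. We write $f$ for the uniform pmf, $f_S$ for the uniform pmf on $S$, and $\mathbf 1_S$ for the indicator vector of $S$. Wherever $k=\alpha D$ appears we assume it is an integer, so that CVaR is the mean of the $k$ largest components. Except in Proposition 5, the parameters $D,\lambda,\alpha$ may vary by stage, and we suppress this.

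The recourse values are

$$Q_t(\mathbf x_{t-1},\xi_t)=\min\big\{\mathbf c_t^\top\mathbf x_t+\rho\big(Q_{t+1}(\mathbf x_t,\cdot)\big):\ \mathbf A_t\mathbf x_t=\mathbf b_t-\mathbf B_t\mathbf x_{t-1},\ \mathbf x_t\ge0\big\}, \tag{2}$$

with $Q_{T+1}\equiv0$ and $\mathbf x_0=0$. We assume relatively complete recourse and finite recourse values. The optimal value is $z^*=Q_1$.

Fix a feasible policy, such as the one defined by the current SDDP cuts. The scenario tree has root $o$, and a non-terminal node $n$ has descendants $ni$, $i=1,\dots,D$. Let $c(n)$ be the policy's stage cost at $n$. Let $Q(n)$ be the value (2) at $n$, given the policy's decision at the ancestor of $n$. For any function $V$ on nodes, put $V[n]=(V(n1),\dots,V(nD))$. Then $Q(o)=z^*$, and feasibility gives

$$Q(n)\le c(n)+\rho(Q[n])\ \text{ at non-terminal nodes},\qquad Q(n)\le c(n)\ \text{ at leaves}. \tag{3}$$

The policy's nested risk $J(\rho)$ is the root value of the solution to (3) with equality. Thus $z^*\le J(\rho)$, with equality for an optimal policy.

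## 3 Estimators based on tail classification

The approximation and margin functions of [8] select a set $A=A(n)$ of *candidate* descendants at each non-terminal node. In our notation, Assumptions 1 and 2 of [8] give the following conditions.

**(KM1)** $|A|=k$, and $Q(nj)<Q[n]_{(k)}$ for all $j\notin A$.

**(KM2)** $Q(nj)<Q[n]_{(k)}$ for all $j\notin A$.

If ties enlarge the tail beyond $k$ descendants, we regard Assumption 1 of [8] as a case of (KM2).

Given value-at-risk estimates $u(n)$ and a sample path, set $\hat v=c$ at its leaf and

$$\hat v(n)=c(n)+(1-\lambda)\hat v(ni)+\lambda u(n)+\mathbf I[i\in A]\frac{\lambda}{\alpha}\big[\hat v(ni)-u(n)\big]_+, \tag{4}$$

where $ni$ is the sampled descendant. Propositions 2 and 3 of [8] show that, under (KM1) or (KM2), an importance-sampling average of $\hat v(o)$ converges almost surely to $\mathbf E_f[\hat v(o)]\ge z^*$.

Recursion (4) can multiply a fluctuation by $1-\lambda+\lambda/\alpha$ at every stage. If $\beta=|A|/D$ exceeds $\alpha$, it can also multiply a bias by $1-\lambda+\lambda\beta/\alpha>1$, as it does in Sect. 6. The estimator of the next section is additive and avoids both effects.

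## 4 Improved upper bound estimation

Write $v\vee w$ for the component-wise maximum.

**Assumption 1** For every non-terminal node $n$ we know a set $K(n)\subset\mathbb R^D$ containing $Q[n]$. For all $v,w\in K(n)$ and $a\in\mathbb R$,

$$v+a\mathbf 1\in K(n),\qquad v\vee w\in K(n),\qquad \max_i v_i-\min_i v_i\le R .$$

We call $R>0$ the *spread*. If all feasible stage costs lie in an interval of length $\bar c$, we may take $R=T\bar c$.

The two closure properties hold for any system of constraints $v_j\le\psi(v)$ or $v_j<\psi(v)$ in which each $\psi$ is nondecreasing and satisfies $\psi(v+a\mathbf 1)=\psi(v)+a$. Taking $\psi(v)=v_{(k)}$ gives (KM1) and (KM2). Taking $\psi(v)=v_i+d$ gives partial orders, Lipschitz bounds and the spread constraint. Taking $\psi$ to be a convex combination of components expresses convexity of the recourse value in $\xi$.

Define the *penalty* of a pmf by

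$$p_n(g)=\sup_{v\in K(n)}\big\{\rho(v)-g^\top v\big\}. \tag{5}$$

It is continuous in $g$ and lies in $[-R,R]$. A *sampling rule* assigns to each non-terminal node a pmf $g_n$ and a number $\pi_n\ge p_n(g_n)$. We draw a path $o=n_1,\dots,n_T$, choosing the descendant of $n$ according to $g_n$, and record

$$Y=\sum_{t=1}^T c(n_t)+\sum_{t=1}^{T-1}\pi_{n_t}.$$

The rule is evaluated only along the path, and the policy requires one subproblem per stage. Suppose $Y$ is known to lie in an interval of length $H$. For $M$ independent paths and $\delta\in(0,1)$, set

$$U=\frac1M\sum_{j=1}^M Y^j+H\sqrt{\frac{\ln(1/\delta)}{2M}}. \tag{6}$$

To describe the best rule, let $\bar V=c$ at the leaves and define

$$\bar\rho_n(v)=\min_g\{g^\top v+p_n(g)\},\qquad \bar V(n)=c(n)+\bar\rho_n(\bar V[n]),\qquad \bar z=\bar V(o). \tag{7}$$

**Proposition 1** *Let Assumption 1 hold, fix a sampling rule, and let $\mu=\mathbf E[Y]$.*

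*(a) We have $\mu\ge z^*$, and $\mathbf P[U\ge z^*]\ge1-\delta$ for every $M$. If $M\ge2H^2\varepsilon^{-2}\ln(1/\delta)$, then $\mathbf P[U\le\mu+\varepsilon]\ge1-\delta$.*

*(b) The minimum of $\mu$ over all sampling rules is $\bar z$.*

*(c) Let $\rho'$ be another risk measure of the form (1). If $g_n^\top v\le\rho'(v)$ for all $n$ and all $v\in\mathbb R^D$, and $\pi_n\le\pi$ for all $n$, then $\mu\le J(\rho')+(T-1)\pi$.*

*Proof* We have $\mu=V(o)$, where $V=c$ at the leaves and $V(n)=c(n)+\pi_n+g_n^\top V[n]$ elsewhere. If $V[n]\ge Q[n]$, then (5) and (3) give

$$V(n)\ge c(n)+\pi_n+g_n^\top Q[n]\ge c(n)+\rho(Q[n])\ge Q(n).$$

Backward induction yields $\mu\ge z^*$.

Hoeffding's inequality [6] states that a sum of $M$ independent variables, each confined to an interval of length $H$, exceeds its mean by $s>0$ or more with probability at most $\exp(-2s^2/(MH^2))$. Applying it to $Y^j$ and to $-Y^j$ completes (a).

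If $V[n]\ge\bar V[n]$, then $V(n)\ge\bar V(n)$ by (7). Equality holds throughout when $g_n$ attains $\bar\rho_n(\bar V[n])$ and $\pi_n=p_n(g_n)$. This proves (b). Part (c) follows by induction from $V(n)\le c(n)+\pi+\rho'(V[n])$. □

With $\pi_n=p_n(g_n)$ we may take $H=T(\bar c+2R)$, so the total effort is polynomial in the horizon. Like the bounds of [8], $U$ bounds $z^*$. If Assumption 1 holds for the policy's own cost-to-go in place of $Q$, the same proof shows that $U$ bounds $J(\rho)$.

We next construct explicit rules, dropping the node index. We begin with (KM2), and also allow a possibly empty *floor set* $F$, disjoint from $A$, whose members are known to cost no more than any candidate:

$$K=\Big\{v:\ v_j<v_{(k)}\ (j\notin A),\quad v_j\le v_i\ (j\in F,\ i\in A),\quad \max_i v_i-\min_i v_i\le R\Big\}. \tag{8}$$

**Proposition 2** *Let $K$ be given by (8), with $\beta=|A|/D\ge\alpha$ and $\gamma=|F|/D$. Set*

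$$\theta=\min\{\lambda(\beta/\alpha-1),\,(1-\lambda)\gamma\},\qquad g^*=(1-\lambda)f+(\lambda+\theta)f_A-\theta f_F,$$

*reading $\theta f_F$ and $\theta/\gamma$ as zero if $F=\emptyset$.*

*(a) The pmf $g^*$ minimizes the penalty, and $p(g^*)=\kappa R$, where*

$$\kappa=\frac1\beta\big[\lambda(\beta-\alpha)-(1-\lambda)\alpha\gamma\big]_+ .$$

*(b) For every $v\in\mathbb R^D$ we have $(g^*)^\top v\le\rho_{\lambda+\theta/\gamma,\,\alpha}(v)$.*

*(c) If (KM1) holds at every node, the rule $g^*$ with zero penalty satisfies $z^*\le\mu\le\min\{J(\rho),\mathbf E_f[\hat v(o)]\}$, whatever the levels $u(n)$.*

*Proof* The vector $g^*$ is a pmf because $\theta\le(1-\lambda)\gamma$. Also, $\kappa=\lambda-(\lambda+\theta)\alpha/\beta$.

Let $v\in K$, and let $S$ index $k$ largest components, so that $S\subset A$. If $S=A$, then $\kappa=0$ and $(g^*)^\top v=\rho(v)$. Otherwise let $a=f_S^\top v$ and $a'=f_{A\setminus S}^\top v$. Since $\theta f_F^\top v\le\theta a'$,

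$$\rho(v)-(g^*)^\top v\le\lambda a-(\lambda+\theta)\Big(\frac\alpha\beta a+\Big(1-\frac\alpha\beta\Big)a'\Big)+\theta a'=\kappa(a-a')\le\kappa R .$$

Conversely, take any pmf $g$ and put $e=p(g)/R$. Let $S$ consist of $k$ members of $A$ with least mass, so that $g(S)\le(\alpha/\beta)g(A)$. Let $B$ be the complement of $A\cup F$. The vectors $0$, $R\mathbf 1_S$ and $R\mathbf 1_{S\cup B}$ lie in the closure of $K$. Hence $e\ge0$ and

$$\frac\alpha\beta g(A)\ge\lambda+(1-\lambda)\alpha-e,$$

$$\frac\alpha\beta g(A)+g(B)\ge\lambda+(1-\lambda)(1+\alpha-\beta-\gamma)-e.$$

Adding $\beta/\alpha-1$ times the first inequality to the second gives

$$1\ge g(A)+g(B)\ge(1-\lambda)(1-\gamma)+(\lambda-e)\beta/\alpha.$$

Together with $e\ge0$, this gives $e\ge\kappa$ and proves (a).

Every $Dg_i^*$ lies between $1-\lambda-\theta/\gamma$ and $1-\lambda+\lambda/\alpha$. The latter expression increases in $\lambda$, so (b) follows from (1).

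Under (KM1) we have $\theta=\kappa=0$, and Proposition 1 gives $z^*\le\mu\le J(\rho)$. In (4), bound the positive part below by its argument and take expectations. The terms in $u(n)$ cancel because $f(A)=\alpha$. Thus $W(n)=\mathbf E_f[\hat v(n)\mid n]$ satisfies $W(n)\ge c(n)+(g^*)^\top W[n]$, and induction gives $W(o)\ge\mu$. □

Under (KM1), $g^*$ is the risk-adjusted measure of [10], and $Y$ is unbiased for $z^*$ at an optimal policy. Under (KM2) alone, with candidate mass at most $\beta$, we obtain

$$z^*\le\mu\le J(\rho)+(T-1)\lambda(1-\alpha/\beta)R. \tag{9}$$

A pmf with zero penalty exists if and only if

$$\lambda(\beta-\alpha)\le(1-\lambda)\alpha\gamma. \tag{10}$$

In that case a plain average of path costs suffices, and $R$ need not be known.

The transaction-cost argument in [8, Sect. 6] already supplies a floor set. It compares any two portfolios whose wealths differ by a factor $r>1$ determined by the fee. If $w$ is the $k$th smallest wealth, the candidates have wealth at most $rw$, and the descendants with wealth at least $r^2w$ form a floor set. For $\alpha=0.05$, $\lambda=0.5$ and $\gamma=0.9$, condition (10) permits $\beta\le0.095$.

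Now suppose that an approximation function ranks the descendants from most to least costly, and is reliable for pairs at least $m$ places apart, where $1\le m\le D$:

$$K=\Big\{v:\ v_i\ge v_j\text{ whenever }j\ge i+m,\quad \max_i v_i-\min_i v_i\le R\Big\}. \tag{11}$$

**Proposition 3** *Let $K$ be given by (11).*

*(a) If $2m\le k$, then $g=(1-\lambda)f+\lambda f_{\{1,\dots,k-m\}}$ has zero penalty. Using it at every node gives $z^*\le\mu\le J(\rho_{\lambda,\alpha-m/D})$.*

*(b) If $2m-1\le k$, then*

$$g=(1-\lambda)f+\frac\lambda k\big(\mathbf 1_{\{1,\dots,k-m+1\}}+\mathbf 1_{\{k-2m+2,\dots,k-m\}}\big)$$

*has zero penalty. With $r=\max\{1,k-3m+3\}$, every $v\in K$ satisfies*

$$0\le g^\top v-\rho(v)\le\lambda\frac{m-1}{k}\big(v_{(r)}-v_{(k)}\big).$$

*(c) Let $\lambda=1$. If $2m-1>k$, every pmf has penalty at least $R/(2k)$. If $2m-1\le k$ and $R\ge D$, then $\bar\rho(\mathbf 1_{\{1,\dots,k-m+1\}})\ge1$.*

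*Proof* Since $0\in K$, all penalties are nonnegative.

(a) Put $d=k-m\ge m$. For $v\in K$, take a nonempty level set $S=\{i:v_i>s\}$, and let $y=|S\cap\{1,\dots,d\}|$. We claim that $y/d\ge\min\{1,|S|/k\}$.

This is clear if $y=d$, so suppose $y<d$ and let $j=\max S$. The set $S$ contains $1,\dots,j-m$, whence $j\le y+m$. Therefore

$$|S|\le y+[y+m-d]_+\le y+ym/d=yk/d,$$

where the second inequality uses $(d-y)(d-m)\ge0$. This proves the claim. Integrating over $s\ge\min_iv_i$ gives $f_{\{1,\dots,d\}}^\top v\ge\mathrm{CVaR}_\alpha[v]$, so the penalty is zero. The bounds on $\mu$ follow from (1) and Proposition 1.

(b) Sort $v\in K$ in decreasing order, breaking ties in favor of the smaller index. Index $i$ precedes every $j\ge i+m$, so its position is at most $i+m-1$. The first $k$ positions thus contain $1,\dots,k-m+1$ and further indices $j_1<\dots<j_{m-1}$ with $j_l\ge k-m+1+l$. Setting $i_l=k-2m+1+l$, we have

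$$g^\top v-\rho(v)=\frac\lambda k\sum_{l=1}^{m-1}(v_{i_l}-v_{j_l}).$$

Each term is nonnegative because $j_l\ge i_l+m$. Moreover $v_{j_l}\ge v_{(k)}$. Finally, $v_{i_l}\le v_{(r)}$, because the components indexed by $1,\dots,i_l-m$ and $i_l$ are all at least $v_{i_l}$.

(c) For an index $i\ge k-m+2$, the set $S=\{1,\dots,\min(i+m-1,D)\}\setminus\{i\}$ has at least $k$ members, and $R\mathbf 1_S\in K$. Hence

$$p(g)\ge R(1-g(S))\ge Rg_i. \tag{12}$$

Also $R\mathbf 1_{\{m\}}\in K$, so $p(g)\ge R(1/k-g_m)$. If $2m-1>k$, we may add (12) with $i=m$ to obtain $p(g)\ge R/(2k)$. If $2m-1\le k$ and $R\ge D$, then (12) gives $p(g)\ge\sum_{i\ge k-m+2}g_i$, which proves the last claim. □

The one-stage bias in (b) is the product of two terms: the relative ranking error, and the range of recourse values over a window of fewer than $3m$ ranks at the edge of the tail.

## 5 Optimality of the upper bound

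So far we have optimized within one family of estimators. Other procedures may branch, sample adaptively, or use nonlinear recursions and control variates. We now show that they cannot certify much less than $\bar z$.

Fix the tree, $\rho$ and the sets $K(n)$ of Assumption 1. An *instance* is a pair $(c,Q)$ that satisfies (3) and has $Q[n]\in K(n)$ at every non-terminal node. It is *exact* if (3) holds with equality throughout.

Every instance arises from a model (2). To see this, use variables $x_n,x'_n\ge0$ for each node, with $x_o+x'_o=1$ and

$$x_{ni}+x'_{ni}=\mathbf I[\text{realization } i\text{ occurs}]\,(x_n+x'_n).$$

Give $x_n$ the cost $c(n)$, give $x'_n$ that cost less the slack in (3), and let the policy use only the unprimed variables. This model is large; Proposition 5 treats models of polynomial size.

Let $K_0(n)=\{w\in K(n):\rho(w)=0\}$. Choose $\Delta>0$ with $|w_i-w'_i|\le\Delta$ for all $n$, $i$ and $w,w'\in K_0(n)$. Such vectors have $|w_i|\le R$, so $\Delta=2R$ always works.

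An *alternative* to $(c,Q)$ is an instance $(c',Q')$ with $Q'\ge Q$, with $c'=c$ at non-terminal nodes, and with $c\le c'\le c+(T-1)\Delta$ at leaves.

A *procedure* queries node costs, adaptively and possibly at random, and then returns a number $\tilde U$. It knows all the sets $K(n)$ and may use any fixed side data. Such data can include the levels $u(n)$ and lower bounds on $Q$ from cuts, which remain lower bounds under every alternative.

**Proposition 4** *Fix any instance $(c,Q)$, with $\bar z$ given by (7). Suppose a procedure satisfies $\mathbf P[\tilde U\ge Q'(o)]\ge1-\delta$ on every alternative $(c',Q')$, and queries at most $N$ leaves in expectation on $(c,Q)$. Then, on $(c,Q)$, for every $\tau>0$,*

$$\mathbf P[\tilde U<\bar z-\tau]\le\delta+N\exp\Big(-\frac{2\tau^2}{(T-1)\Delta^2}\Big). \tag{13}$$

*If $(c,Q)$ is exact, validity is needed only on exact alternatives.*

The proof uses two lemmas. The first finds admissible random recourse vectors that are small on average in every component. The second inserts them into the given instance while preserving the information at every node.

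**Lemma 1** *For every non-terminal $n$, $v\in\mathbb R^D$ and $\eta>0$, there is a finitely supported random vector $W\in K_0(n)$ with $\mathbf E[W_i]\le v_i-\bar\rho_n(v)+\eta$ for all $i$.*

*Proof* Let $C$ be the convex hull of $K_0(n)$. Closure under adding constants gives $p_n(g)=\sup_{w\in C}(-g^\top w)$. The minimax theorem [17] applies to a continuous bi-affine function on two convex sets, one of which is compact. Thus

$$\bar\rho_n(v)=\min_g\sup_{w\in C}g^\top(v-w)=\sup_{w\in C}\min_i(v_i-w_i).$$

Choose $w\in C$ within $\eta$ of the supremum and write it as a convex combination of points of $K_0(n)$. □

**Lemma 2** *Let $(c,Q)$ be an instance, let $y\ge Q(o)$, and choose $w_n\in K_0(n)$ at each non-terminal node. Define*

$$Z(o)=y,\qquad Z(ni)=Z(n)-c(n)+w_{n,i}.$$

*There is an instance $(c',Q')$ with $Q'(o)=y$ and $Q'\ge Q$, such that $c'=c$ at non-terminal nodes and $c\le c'\le\max\{c,Z\}$ at leaves. It is exact if $(c,Q)$ is exact.*

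*Proof* Starting from $Q'(o)=y$, we define $Q'$ forward in time and maintain $Q\le Q'\le\max\{Q,Z\}$. At a non-terminal node put $a_0=Q'(n)-c(n)$.

If $a_0\le\rho(Q[n])$, set $Q'[n]=Q[n]$. Then (3) holds at $n$. If the original instance is exact, then $a_0\ge Q(n)-c(n)=\rho(Q[n])$, so (3) holds with equality.

If $a_0>\rho(Q[n])$, then $Q'(n)>Q(n)$ by (3), and hence $Q'(n)\le Z(n)$. The function

$$\phi(a)=\rho\big(Q[n]\vee(w_n+a\mathbf 1)\big)$$

is continuous, equals $\rho(Q[n])$ for sufficiently negative $a$, and satisfies $\phi(a)\ge a$. So the equation $\phi(a)=a_0$ has a least solution $a$, and $a\le a_0$. Set

$$Q'[n]=Q[n]\vee(w_n+a\mathbf 1).$$

This vector belongs to $K(n)$ by the two closure properties, and (3) holds with equality. The invariant is preserved because $w_{n,i}+a\le w_{n,i}+Z(n)-c(n)=Z(ni)$.

At the leaves put $c'=\max\{c,Q'\}$. Since $Q\le c$ there, we have $c'\le\max\{c,Z\}$. In the exact case $Q'\ge Q=c$, so $c'=Q'$. □

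*Proof of Proposition 4* Put $y=\bar z-\tau$. If $y\le Q(o)$, the claim follows because $(c,Q)$ is an alternative to itself. Assume $y>Q(o)$, and fix $0<\eta<\tau/(T-1)$.

At each non-terminal node draw $W_n$ as in Lemma 1 with $v=\bar V[n]$. Make these draws independent of one another and of the procedure. Lemma 2 then yields a random instance $(c',Q')$ with $Q'(o)=y$.

Fix a leaf $\ell$, and follow $X=Z-\bar V$ along its path. We have $X(o)=-\tau$ and

$$X(ni)-X(n)=W_{n,i}-\bar V(ni)+\bar\rho_n(\bar V[n]).$$

These $T-1$ increments are independent. Each has mean at most $\eta$ and lies in an interval of length $\Delta$. In particular $X(\ell)\le(T-1)\Delta$. Since $\bar V(\ell)=c(\ell)$, Lemma 2 gives $0\le c'(\ell)-c(\ell)\le[X(\ell)]_+$. Thus $(c',Q')$ is always an alternative, and Hoeffding's inequality gives

$$\mathbf P[c'(\ell)\ne c(\ell)]\le\mathbf P[X(\ell)>0]\le\zeta:=\exp\Big(-\frac{2(\tau-(T-1)\eta)^2}{(T-1)\Delta^2}\Big).$$

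Run the procedure on both instances with the same internal randomness. The set of leaves queried on $(c,Q)$ is independent of the $W_n$. It therefore contains a changed leaf with probability at most $N\zeta$, and otherwise the two runs coincide. The run on $(c',Q')$ returns a value below $y$ with probability at most $\delta$. Hence $\mathbf P[\tilde U<y]\le\delta+N\zeta$ on $(c,Q)$. Let $\eta\downarrow0$. □

For $N\ge1$, every valid procedure therefore satisfies

$$\tilde U\ \ge\ \bar z-\Delta\sqrt{\tfrac12(T-1)\ln(N/\delta)}$$

with probability at least $1-2\delta$. This includes any valid confidence bound built from (4). In the other direction, enlarging $H$ by $(T-1)\Delta$ makes (6) valid on all alternatives, and its best rule returns at most $\bar z+\varepsilon$ with high probability after polynomially many paths.

When $\Delta$ is bounded and $\ln N=o(T)$, the smallest certifiable value is thus $\bar z$ up to $o(T)$, instance by instance. The result says less when $\Delta$ grows with $T$. The next example shows that the constant 2 in (13) cannot be increased.

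*Example 1* Let $D=2$, $\lambda=1$ and $\alpha=1/2$, so that $\rho$ is the maximum. Let $K=\{v:|v_1-v_2|\le1\}$, and put $L=T-1$. Then $\Delta=1$ and $p(g)=\max\{g_1,g_2\}$. The instance $c=Q=0$ has $\bar z=L/2$.

In any instance, designate a descendant with largest $Q$ at each node. By (3), $Q(o)$ is at most a path's cost plus the number of times it misses the designated descendant. On a uniform path that number is binomial with parameters $L$ and $1/2$. Let $s$ be the probability that it is at most $L/2-\tau$.

The largest cost among $N=\lceil s^{-1}\ln(1/\delta)\rceil$ uniform paths, plus $L/2-\tau$, is then a valid bound. On the zero instance it equals $\bar z-\tau$. For $\sqrt L\ll\tau\ll L$, Stirling's formula gives $\ln N=(2+o(1))\tau^2/L$.

Proposition 4 does not cover methods that inspect the linear programs, such as those of [1, 13]. We treat these for *additive* costs: $c(o)=0$ and $c(ni)=v_i$ for a fixed $v\in K$, with the same $K$ and $\rho$ at all nodes. If the policy is the only feasible one, then $z^*=(T-1)\rho(v)$ and $\bar z=(T-1)\bar\rho(v)$.

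We use two published results.

- *List decoding* [5]. For a fixed prime $q$ and $\eta'>0$, binary messages can be encoded in polynomial time as words of polynomial length $L$ over $q$ symbols, with the following property. Given any word, one can list in polynomial time all messages whose encodings agree with it in at least $(1/q+\eta')L$ positions.
- *Unique satisfiability* [18]. If a bounded-error randomized polynomial-time algorithm distinguishes unsatisfiable Boolean formulas from those with exactly one satisfying assignment, then NP = RP.

**Proposition 5** *Fix $D$, rational $\lambda$ and $\alpha$, a set $K$ as in Assumption 1 in which rational points are dense, a rational $v\in K$, and $\eta>0$. Consider models (2) with rational data that have exactly one feasible policy and satisfy $Q[n]\in K$ at every non-terminal node. Suppose a randomized polynomial-time algorithm reads such a model and returns $\tilde U$, where*

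*(i) $\mathbf P[\tilde U\ge z^*]\ge2/3$ on every such model;*

*(ii) $\mathbf P[\tilde U\le(T-1)(\bar\rho(v)-\eta)]\ge2/3$ on those whose node costs are additive with vector $v$.*

*Then NP = RP.*

*Proof* Conditions (i) and (ii) imply $\rho(v)\le\bar\rho(v)-\eta$. Apply Lemma 1 with tolerance $\eta/8$, and approximate the support points and probabilities. This gives a prime $q$ and rational vectors $w^1,\dots,w^q\in K_0$, not necessarily distinct, whose average $\bar w$ satisfies

$$\bar w_i\le v_i-\bar\rho(v)+\eta/4\quad\text{for all }i.$$

Fix a rational $r$ strictly between $\bar\rho(v)-\eta$ and $\bar\rho(v)-\eta/2$. Given a formula, encode its truth assignments by the code above with $\eta'=\eta/(8RDq)$. Let $L$ be the code length, and set $T=L+1$ and $y=Lr$.

For a codeword $\sigma$, apply Lemma 2 to the exact additive instance, using $w^{\sigma_t}$ at every stage $t$ node. We obtain an exact instance with value $y$ and costs $c^\sigma$.

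We first show that a changed leaf reveals $\sigma$. Suppose $c^\sigma\ne c$ at the leaf $(i_1,\dots,i_L)$. Then $Z>c$ there, that is, $y+\sum_t(w^{\sigma_t}_{i_t}-v_{i_t})>0$. Consequently

$$\sum_{t=1}^L\big(w^{\sigma_t}_{i_t}-\bar w_{i_t}\big)>L\eta/4. \tag{14}$$

Put $e_{is}=\sum_{t:\,i_t=i}(\mathbf I[\sigma_t=s]-1/q)$. Since $\sum_se_{is}=0$, the left side of (14) equals $\sum_{i,s}(w_i^s+R)e_{is}$. The coefficients lie in $[0,2R]$, so some $e_{is}$ is at least $\eta'L$.

Consider the word with symbol $s$ wherever $i_t=i$, and a symbol $s'$ elsewhere. Its number of agreements with $\sigma$, averaged over $s'$, is $L/q+e_{is}$. Decoding the $Dq^2$ words indexed by $(i,s,s')$ therefore recovers the message of $\sigma$.

Now define a leaf cost by the following algorithm. Decode these words and test the listed assignments. If one satisfies the formula, return $c^\sigma$ at this leaf, where $\sigma$ is its codeword. Otherwise return $v_{i_L}$. If the formula is unsatisfiable, the resulting costs are additive. If it has exactly one satisfying assignment, they equal $c^\sigma$ at every leaf.

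This algorithm runs in polynomial time. Indeed, in Lemma 2 the difference $Q'-Q$ passes from a node to its descendant through one of finitely many fixed rational piecewise affine maps. The leaf costs consequently have a known common denominator with $O(L)$ digits.

It remains to express these costs as a model (2). Let the state store the indicator vectors of the realizations so far, each supplied by the random right-hand side. Before stage $T$, the cost $v_i$ is linear in the latest indicator. At stage $T$, represent the algorithm above by a Boolean circuit of polynomial size, and the circuit by linear constraints as in [3]. A NOT gate with input $a$ is $x=1-a$. An AND gate with inputs $a,b$ is

$$x\ge0,\qquad x\le a,\qquad x\le b,\qquad x\ge a+b-1.$$

Binary inputs determine all variables, including slacks, and the cost is linear in the output bits.

The model is constructed in polynomial time. It is stage-wise independent, has relatively complete recourse, and has exactly one feasible policy. Its recourse vectors lie in $K$ in both cases. With probability at least $2/3$, we have $\tilde U<y$ in the unsatisfiable case by (ii), and $\tilde U\ge z^*=y$ in the uniquely satisfiable case by (i). Hence NP = RP. □

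The threshold is exact. For the models in Proposition 5, a path's cost equals $z^*+\sum_t\big(Q(n_{t+1})-\rho(Q[n_t])\big)$, which lies within $(T-1)R$ of $z^*$. So (6), with one fixed pmf and $H=2(T-1)R$, satisfies (i) and (ii) in polynomial time once $-\eta$ is replaced by $+\eta$.

Propositions 4 and 5 also show that the constants of Sect. 4 cannot be improved by a different method. Take $R$ rational.

- For the sets (8), let $v=\varepsilon\mathbf 1_A$ with small rational $\varepsilon>0$. Then $\rho(v)\le\varepsilon$ and $\bar\rho(v)\ge\kappa R$. Under (KM2) alone, the term $\lambda(1-\alpha/\beta)R$ in (9) is therefore the exact worst-case excess per stage attainable in polynomial time on these models, unless NP = RP. Whenever (10) fails, a positive excess per stage is likewise unavoidable, even for arbitrarily small costs.
- For the sets (11) with $\lambda=1$, the same obstruction arises exactly when $2m-1>k$. When $2m\le k$ and $R\ge D$, Proposition 3(c) shows that the level $\alpha-m/D$ in Proposition 3(a) cannot be raised above $\alpha-(m-1)/D$. At any higher level, the vector in (c) has CVaR less than 1.

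## 6 Analytical comparison

We compare the estimators on an additive instance that can be analyzed by hand. Let $D=100$, $\alpha=0.05$, $\lambda=1/2$, $v_i=1-i/100$ and $T\ge3$. There is one feasible policy, and $z^*=0.7325(T-1)$. The candidate set $A=\{1,\dots,6\}$ contains just one superfluous descendant. We give recursion (4) the exact levels $u(n)=Q[n]_{(5)}$.

Put $d_i=(5-i)/100$. The error $e=\hat v-Q$ vanishes at the leaves and satisfies

$$e(n)=\tfrac12\big(v_i-0.495+e(ni)\big)+10\,\mathbf I[i\le6]\,[d_i+e(ni)]_+-0.01 .$$

Let $\bar e_t$ be its mean at stage $t$ under $f$. The law of $e(ni)$ does not depend on $i$, and $\sum_{i\le6}d_i=0.09$. Bounding each positive part below by its argument gives

$$\bar e_t-0.01\ge1.1\,(\bar e_{t+1}-0.01).$$

At stage $T-1$ we have $\bar e_{T-1}=0$ and $e\ge(v_j-0.495)/2-0.01$, where $j$ is the last realization. Since $d_i\ge-0.01$ for $i\le6$,

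$$\bar e_{T-2}\ge0.3\,\mathbf E[v_j-0.535]_+-0.01=0.3\times0.1058-0.01>0.02 .$$

The limit of the margin estimator of [8] therefore exceeds $z^*$ by at least $0.01\times1.1^{T-3}$.

With the same candidate set, $F=\emptyset$ and $R=1$, Proposition 2 gives $(g^*)^\top v=0.73$ and penalty $1/12$. If the ranking is also known to satisfy (11) with $m=2$, Proposition 3(b) gives $g^\top v=0.7345$ and no penalty.

**Table 1** Excess of each estimator's limit over $z^*$, where $z^*\approx87.17$ at $T=120$

| Estimator | Information | Excess | $T=120$ |
|---|---|---|---|
| Kozmík–Morton | (KM2) | $\ge0.01\times1.1^{T-3}$ | $\ge696$ |
| Proposition 2 | (KM2), $R=1$ | $\approx0.0808\,(T-1)$ | $9.62$ |
| Proposition 3(b) | ranking, $m=2$ | $0.002\,(T-1)$ | $0.238$ |

For either new rule, $M=15{,}000$ paths and $H=T-1$ make the confidence term in (6) smaller than $0.01(T-1)$ at $\delta=0.05$.

Under (KM2), our limit is not smaller than $\mathbf E_f[\hat v(o)]$ on every instance. By Proposition 4, however, when the spread is bounded, reliably certifying a value below $\bar z$ by a constant per stage requires exponentially many scenarios.

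## 7 Conclusion

Given bounds on the costs and the spread, the tail information of [8] yields finite-sample upper bounds with effort polynomial in the horizon. For bounded spread, recursion (7) identifies, up to $o(T)$, the smallest value that can be certified on each instance from subexponentially many cost observations. For additive costs, access to the whole model does not remove this barrier in polynomial time, unless NP = RP.

Propositions 1 and 4 use neither stage-wise independence nor the special form of (1). They hold for any nondecreasing $\rho$ with $\rho(0)=0$ and $\rho(v+a\mathbf 1)=\rho(v)+a$. Methods for approximating the best sampling rule, and computational tests on applied models, remain topics for future work.
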